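# Repairing instance-based noise mechanisms: pure differential privacy from typical privacy on independent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instance-based noise mechanisms must satisfy privacy conditions at every dataset, including datasets that almost never occur, and they often settle for $(\epsilon,\delta)$-differential privacy. We show that on independent data both the rare datasets and the parameter $\delta$ can be dealt with afterwards, for any mechanism and any output space.

Fix a product law on a finite dataspace in which each dataset has at most $N$ neighbors. Suppose that, outside a set of datasets of probability $\eta$, a mechanism is $(\epsilon,\delta)$-private against all neighbors. For every $\lambda>0$ we construct a mechanism that is $(2\epsilon+\lambda,0)$-differentially private on *all* datasets. On a random dataset, its expected total variation distance to the original is at most $(1+8/\lambda)(\eta+N\delta)$. The factor 2 is optimal.

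In particular, on random graphs with $n$ nodes and known independent edge probabilities, every $(\epsilon,\delta)$-edge-private algorithm with $\epsilon\le1$ and $\delta\ll\epsilon/n^2$ can be simulated under pure $3\epsilon$-privacy. Noise for queries in any dimension and any norm can also be calibrated to an average of local sensitivities, without smoothing. The construction uses approximate knowledge of the law and is not computationally efficient.

## 1 Introduction

### 1.1 Context and related work

Differential privacy [11] limits what an output reveals about any one individual. Its basic mechanisms scale their noise to the worst dataset. Instance-based noise mechanisms [21] adapt the noise to the dataset at hand, often under the weaker $(\epsilon,\delta)$ guarantee. Canard, Olivier and Quertier [4] give neighbor-by-neighbor conditions for such a mechanism to be private. Their mechanism LLS meets these conditions for real-valued queries using only the largest local sensitivities, and they leave a closer study of multi-dimensional queries for future work.

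Such conditions must hold everywhere, so one very sensitive dataset raises the noise throughout a ball around it. Propose-test-release [10], ladder functions [26], inverse sensitivity [1] and black-box wrappers [18] likewise pay for the behavior of the query several changes away from the input. This raises a question about arbitrary mechanisms: *if the privacy conditions hold at most of the datasets and for most of the outputs, is there a purely private mechanism that behaves in nearly the same way?*

Earlier work treats the two kinds of exceptions separately.

For exceptional *datasets*, random differential privacy [14, 24] weakens the guarantee. Borgs, Chayes, Smith and Zadik [2] extend a mechanism from a subset of the dataspace, turning $\epsilon$ into $2\epsilon$. Their hypothesis compares all pairs in the subset at their distance in the whole space. It does not follow from conditions on neighbors, since short paths can leave the subset. Dixit, Jha, Raskhodnikova and Thakurta [8] test privacy on typical datasets through the Lipschitz property of log-likelihoods. For a single function of $n$ independent coordinates whose violations are confined to a set of probability $\eta$, the dimension reduction theorem of [5] bounds the distance to a Lipschitz function by $O(n\eta)$.

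For exceptional *outputs*, packing arguments show that $\delta$ cannot be removed in the worst case [15, 6]. It can be removed in the non-interactive local model [3], or when it is exponentially small in the output dimension [17]. For linear queries, it can be removed at a polylogarithmic cost in error [20]; see also [27].

We answer the question positively for independent data. The loss does not depend on the output space, and the term for exceptional datasets does not depend on the number of individuals.

The main tool comes from additive combinatorics. Proposition 9 adapts to functions Petridis's proof [22] of Plünnecke's inequality [23], in the submodular form associated with Hamidoune (see [25]). Our last step, extension followed by normalization, is in the style of [2]. Sums of likelihoods maximized over a neighborhood also appear in [7], in the setting of private learning.

### 1.2 Details on the contributions

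Unless stated otherwise, the dataspace is finite and closeness means total variation averaged over a known product law. Privacy of the resulting mechanism always holds on every dataset.

- Theorem 6 bounds the distance from any mechanism to pure differential privacy by one average of its privacy loss between neighbors. A single repaired mechanism works for a whole family of laws near the product law.
- Corollary 11 removes exceptional datasets and $\delta$ together. Corollaries 12 and 13 calibrate vector-valued noise and private selection to average local sensitivities.
- Proposition 14 handles unknown i.i.d. laws without rare values. Proposition 15 handles additive noise for linear queries, with no assumption on the data and no factor 2.
- Theorem 16 shows that the factor 2 is optimal in general. Proposition 17 gives lower bounds for the other features of the result.

### 1.3 Organization of the paper

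Section 2 fixes the model. Section 3 states the main theorem and designs the repair. Section 4 derives its consequences. Section 5 discusses optimality and compares with earlier mechanisms. All proofs are in Appendix 7.

## 2 Preliminaries

### 2.1 Privacy model

**Definition 1** The *dataspace* $\mathcal D=A_1\times\dots\times A_m$ is a product of finite sets. Each individual owns a set of coordinates. These sets may overlap, and they cover all coordinates. Two distinct datasets are *neighbors*, written $x\sim x'$, if they differ only in coordinates owned by one individual. We write $d$ for the resulting graph distance and $N$ for the largest number of neighbors of a dataset.

**Example 2** For tables with $n$ rows in a set $A$, we have $N=n(|A|-1)$. For graphs on $n$ nodes under edge privacy, $N=\binom n2$. Node privacy is also covered, by letting each node own its incident pairs.

A mechanism $\mathcal A$ assigns to each dataset a probability distribution on an arbitrary measurable space. Since $\mathcal D$ is finite, these distributions have densities $p_y(x)$ with respect to a common measure $dy$.

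**Definition 3** The mechanism $\mathcal A$ is *$(\epsilon,\delta)$-private at $x$* if
$$\mathbb P(\mathcal A(x)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in S)+\delta$$
for all $x'\sim x$ and all measurable $S$. It is *$(\epsilon,\delta)$-differentially private* [9] if this holds at every $x$. We omit $\delta$ when it is zero, which is the *pure* case.

### 2.2 Laws on the dataspace

**Definition 4** A *product law* $\mu$ is a distribution on $\mathcal D$ with independent coordinates and full support. A distribution $\nu$ is a *$\gamma$-tilt* of $\mu$ if $w=\nu/\mu$ satisfies $w(x)\le e^\gamma w(x')$ for all $x\sim x'$. The distance between two mechanisms under $\nu$ is
$$\operatorname{dist}_\nu(\mathcal A,\mathcal A')=\mathbb E_{X\sim\nu}\,\mathrm{TV}\big(\mathcal A(X),\mathcal A'(X)\big).$$

This is the total variation distance between the two joint laws of dataset and output. So the success probability of any task changes by at most this amount, even when the correct answer depends on the particular dataset.

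Tilts need not be product laws. Under edge privacy, $\nu$ is a $\gamma$-tilt when the odds of each edge, given all the others, are within a factor $e^{\pm\gamma}$ of its odds under $\mu$.

### 2.3 Privacy loss at a dataset

**Definition 5** The *privacy loss* of the output $y$ at $x$ is
$$\ell(x,y)=\max_{d(x,x')\le1}\ln\frac{p_y(x)}{p_y(x')}\in[0,\infty].$$
The *defect* of $\mathcal A$ at level $\epsilon$ under $\nu$ is
$$\Delta_\epsilon(\mathcal A,\nu)=\mathbb E\big(1-e^{\epsilon-\ell(X,Y)}\big)_+,\qquad X\sim\nu,\quad Y\sim\mathcal A(X).$$

The defect is at most $\mathbb P(\ell(X,Y)>\epsilon)$ and at most $\mathbb E(\ell(X,Y)-\epsilon)_+$. It involves only a random dataset and its immediate neighbors.

## 3 Design of a purely differentially private repair

### 3.1 Typical privacy loss and pure differential privacy

**Theorem 6** *Let $\mu$ be a product law, $\mathcal A$ any mechanism, $\epsilon\ge0$ and $\lambda>0$. There is a $(2\epsilon+\lambda)$-differentially private mechanism $\mathcal A'$ such that*
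$$\operatorname{dist}_\nu(\mathcal A,\mathcal A')\le\Big(1+\frac8\lambda\Big)\,\Delta_\epsilon(\mathcal A,\nu)$$
*for every $(\lambda/10)$-tilt $\nu$ of $\mu$, and in particular for $\nu=\mu$.*

**Remark 7**
- Nothing is assumed about $\mathcal A$. It may publish some datasets in full.
- The mechanism $\mathcal A'$ depends on $\mu$ but not on $\nu$. A wrong choice of $\mu$ can harm accuracy, but it cannot harm privacy.

### 3.2 TE, the Trim and Extend mechanism

We treat each output $y$ separately and view $p=p_y$ as a nonnegative function on $\mathcal D$. For such functions, put
$$Tv(x)=\max\Big(v(x),\ e^{-\epsilon}\max_{x'\sim x}v(x')\Big),\qquad p^-(x)=\min\Big(p(x),\ e^{\epsilon}\min_{x'\sim x}p(x')\Big).$$
Pure $\epsilon$-privacy says that $Tp_y=p_y$ for almost every $y$. In general, the definitions give
$$Tp^-\le p\qquad\text{and}\qquad\Delta_\epsilon(\mathcal A,\nu)=\int\mathbb E_\nu\,[p_y-p_y^-]\,dy.\tag{1}$$

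Thus one application of $T$ adds little mass to $p^-$ when the defect is small. Pure privacy requires applying $T$ until nothing changes, and a later step may add far more mass than the first. To prevent this, we first discard the part of $p^-$ that spreads quickly. For a parameter $\kappa>0$, let
$$\Psi(v)=\mathbb E_\mu\,[\,Tv-e^\kappa v\,].$$

**Definition 8** A function $v\ge0$ is *lean* if $\Psi(h)\ge\Psi(v)$ whenever $0\le h\le v$.

A lean function has no part that can profitably be discarded. The next proposition says that spreading creates no such part. It is the only place where independence is used.

**Proposition 9** *Let $\mu$ be a product law with rational probabilities. If $v$ is lean, then $Tv$ is lean.*

> **Algorithm 1: TE**
>
> **Input:** dataset $x$, mechanism $\mathcal A$, product law $\mu$ with rational probabilities, parameters $\epsilon,\lambda$.
>
> 1. Set $\kappa=\lambda/4$.
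> 2. *Trim.* For each $y$, let $u_y$ minimize $\Psi$ over $0\le u\le p_y^-$.
> 3. *Extend.* Set $q_y(x)=\max_{z\in\mathcal D}e^{-(\epsilon+2\kappa)d(x,z)}u_y(z)$.
> 4. **Return** $y$ with density proportional to $q_y(x)$. If $\int q_y(x)\,dy=0$, return a fixed output.

Step 2 is a linear program over the dataspace, and it does not depend on the private input. Neither step 2 nor step 3 moves much mass.

**Proposition 10** *Let $\mu$ be a product law with rational probabilities, and let $\nu$ be a $\gamma$-tilt of $\mu$ with $0\le\gamma<\kappa$. For any $p\ge0$, the functions $u$ and $q$ built in steps 2 and 3 satisfy $u\le\min(p,q)$ and*
$$\mathbb E_\nu\,[(p-u)+(q-u)]\le\Big(1+\frac1{\kappa-\gamma}\Big)\,\mathbb E_\nu\,[p-p^-].$$

## 4 Consequences for the design of mechanisms

In Sections 4.1 and 4.2, $\mu$ is a product law, and distances and expectations are taken under $\mu$.

### 4.1 Removing exceptional datasets and the parameter $\delta$

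**Corollary 11** *Suppose that $\mathcal A$ is $(\epsilon,\delta)$-private at every dataset outside a set of probability $\eta$. For every $\lambda>0$, it is within distance $(1+8/\lambda)(\eta+N\delta)$ of a $(2\epsilon+\lambda)$-differentially private mechanism.*

Take $\lambda=\epsilon\le1$. When $\delta=0$, it is enough to verify the privacy conditions outside a set of probability $\eta\ll\epsilon$, however large the dataset is.

When $\eta=0$, every $(\epsilon,\delta)$-differentially private mechanism is within distance $9N\delta/\epsilon$ of a pure $3\epsilon$-private one. This applies, for instance, to the complete output of an algorithm analyzed by advanced composition [13].

### 4.2 Calibrating noise to the largest local sensitivities

For a function $s\ge0$ on $\mathcal D$ and $0<\eta\le1$, let
$$\Lambda_\eta(s)=\min_{t\ge0}\Big\{t+\frac1\eta\,\mathbb E(s-t)_+\Big\}.$$
This is the mean of the largest $\eta$-fraction of the values of $s$. It is at most $\mathbb E[s]/\eta$.

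**Corollary 12** *Suppose that $\ell(x,y)\le s(x)$ for all $x,y$, and that $\Lambda_\eta(s)\le1$. Then $\mathcal A$ is within distance $5\eta$ of a $2\Lambda_\eta(s)$-differentially private mechanism.*

For a query $f:\mathcal D\to\mathbb R^k$ and a norm on $\mathbb R^k$, the local sensitivity is $LS(x)=\max_{x'\sim x}\|f(x)-f(x')\|$.

**Corollary 13** *Let $f$ be nonconstant, $0<\epsilon\le1$ and $L=\Lambda_\eta(LS)$. Each of the following mechanisms is within distance $5\eta$ of an $\epsilon$-differentially private one.*

1. *For any norm, release $f(x)+Z$, where $Z$ has density proportional to $e^{-\epsilon\|z\|/(2L)}$.*
2. *For the maximum norm, select $j\in\{1,\dots,k\}$ with probability proportional to $e^{\epsilon f_j(x)/(4L)}$.*
3. *For the Euclidean norm, release $f(x)+\mathcal N(0,\sigma^2I_k)$ with*
$$\sigma=\frac{2\big(1+\sqrt{2\ln(N+1)}\big)\,\mathbb E[LS]}{\eta\,\epsilon}.$$

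The first two are the $K$-norm mechanism [15] and the exponential mechanism [19], with global sensitivity replaced by $2L$. In the third, privacy is pure although the noise per coordinate has no factor depending on $k$.

### 4.3 What if the law of the data is unknown?

Theorem 6 tolerates tilts, so a rough private estimate of the law is sufficient.

**Proposition 14** *Consider tables with $n$ rows in $A$, a mechanism $\mathcal A$, and parameters $\epsilon\ge0$ and $0<\lambda\le1$. There is one $(2\epsilon+2\lambda)$-differentially private mechanism $\mathcal A'$ such that*
$$\operatorname{dist}_{P^n}(\mathcal A,\mathcal A')\le\beta+\Big(1+\frac8\lambda\Big)\Delta_\epsilon(\mathcal A,P^n)$$
*for every $\beta\in(0,1)$ and every distribution $P$ on $A$ with $n\min_aP(a)\ge C\lambda^{-2}\ln(2|A|/\beta)$. Here $C$ is an absolute constant.*

The case $|A|=2$ covers edge privacy for Erdős–Rényi graphs of unknown density, provided the expected numbers of edges and non-edges both reach this threshold.

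For additive noise, the argument can be run on the output space, and then no law on the data is needed.

**Proposition 15** *Let $S\subset\mathbb R^k$ be finite and symmetric. Let $g$ be a probability density with $\int(g(z)-e^\epsilon g(z+a))_+\,dz\le\delta$ for all $a\in S$. For every $\lambda>0$ there is a probability density $g'$ such that*
$$g'(z)\le e^{\epsilon+\lambda}g'(z+a)\ \text{ for all }z\in\mathbb R^k,\ a\in S,\qquad \mathrm{TV}(g,g')\le\Big(1+\frac2\lambda\Big)|S|\,\delta.$$

For linear queries on a histogram with $c$ cells, under addition or removal of a record, $S$ consists of the $c$ columns of the query matrix and their negatives. Hence the matrix mechanism [16] with $(\epsilon,\delta)$-private Gaussian noise has a pure $(\epsilon+\lambda)$-private counterpart, within total variation $(2+4/\lambda)c\delta$ on every dataset.

## 5 Theoretical evaluations

### 5.1 Optimality of the repair

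The factor 2 enters TE through normalization. No other method avoids it.

**Theorem 16** *Let $0\le\epsilon'<2\epsilon$ and $\eta>0$. There are a law with i.i.d. bits and a mechanism that is $\epsilon$-private at every dataset outside a set of probability at most $\eta$, but is at distance at least $1-\eta$ from every $\epsilon'$-differentially private mechanism.*

**Proposition 17** *The following hold on $\{0,1\}^n$, with one bit per individual.*

1. *(The factor $1/\lambda$.) Let $n$ be odd, let $\mathcal A$ output the majority bit, and let $\mu$ be uniform. For $n^{-1/2}\le\lambda\le1$, every $\lambda$-differentially private mechanism is at distance $\Omega(\Delta_0(\mathcal A,\mu)/\lambda)$ from $\mathcal A$.*
2. *(The range of tilts.) Take the same $\mathcal A$ and $\mu$, with $\epsilon=0$ and fixed $\gamma>4\lambda$. For large $n$, the conclusion of Theorem 6 cannot hold for all $\gamma$-tilts.*
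3. *(The term $N\delta$.) If $n\delta\to\infty$, some $(0,\delta)$-differentially private mechanism is at distance $1-o(1)$, under the uniform law, from every $O(1)$-differentially private mechanism.*
4. *(An assumption on the law.) Fix $\epsilon>0$. For infinitely many $n$, there are a non-product law and an $(\epsilon,e^{-\Omega(\sqrt n)})$-differentially private mechanism at distance $1-o(1)$ from every $O(1)$-differentially private mechanism.*

### 5.2 Comparison with instance-based noise from prior works

**Example 18** Take $n=2(2^j-1)$ uniform bits, and let $f(x)=1$ if both halves of $x$ are Hamming codewords, and $f(x)=0$ otherwise. Then $\mathbb E[LS]\le(n+1)4^{-j}=O(1/n)$. However, every dataset is within one step of a dataset with $LS=1$.

The $\beta$-smooth sensitivity is therefore at least $e^{-\beta}$ everywhere. More generally, any scale that dominates $LS$ and changes by a bounded factor between neighbors, as in LLS, is comparable to the global sensitivity. Corollary 13 uses $L=O(1/(\eta n))$.

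The example also shows that testing the distance to the exceptional set cannot prove Corollary 11, because a rare set can be close to every dataset.

The earlier mechanisms keep two advantages. Their accuracy bounds hold at each dataset, and they are efficient for several important queries. TE gives an average guarantee and works over the whole dataspace. Moreover, closeness in total variation transfers success probabilities and bounded losses, but not unbounded moments of the error.

## 6 Conclusion and future work

On independent data with an approximately known law, a mechanism whose privacy loss between neighbors is typically small is close to a purely private mechanism. The privacy parameter essentially doubles, and this is necessary.

It remains open which classes of mechanisms admit an efficient repair, and whether the factor 2 is needed in Corollary 11 when $\eta=0$. For large universes, it would be useful to have an $(\epsilon,\delta)$ version of Theorem 6 whose defect involves only deletions of the records actually present.

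## 7 Appendix

### 7.1 Lean functions and the cost of trimming

**Proof of Proposition 9** *Uniform case.* Suppose first that $\mathcal D=\mathbb Z_Q^m$ and that $\mu$ is uniform. Let $B$ be the set of nonzero vectors supported on the coordinates of one individual. The neighbors of $x$ are the points $x+b$ with $b\in B$. Since the group is abelian, $T$ commutes with translations. It also commutes with multiplication by positive constants. Hence translates and positive multiples of lean functions are lean.

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. We have $T(h\vee v)=Th\vee Tv$ and $T(h\wedge v)\le Th\wedge Tv$, so
$$\Psi(h\vee v)+\Psi(h\wedge v)\le\Psi(h)+\Psi(v).$$
If $v$ is lean, then $\Psi(h\wedge v)\ge\Psi(v)$, and therefore
$$\Psi(h\vee v)\le\Psi(h)\qquad\text{for every }h\ge0.\tag{2}$$

Now $Tv$ is the maximum of the lean functions $v$ and $e^{-\epsilon}v(\cdot+b)$, $b\in B$. Start from any $h$ with $0\le h\le Tv$, and take its maximum with these functions one at a time. The result is $Tv$, and by (2) the value of $\Psi$ never increases. Thus $Tv$ is lean.

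*General case.* Let $Q$ be a common denominator of the marginal probabilities. Choose maps $\pi_i:\mathbb Z_Q\to A_i$ that send the uniform law to the marginals of $\mu$, and let $\pi$ be their product. Give $\mathbb Z_Q^m$ the same ownership of coordinates. The map $\pi$ sends the ball of radius 1 around $z$ onto the ball of radius 1 around $\pi(z)$. Hence
$$T(v\circ\pi)=(Tv)\circ\pi,\qquad\Psi(v\circ\pi)=\Psi(v).\tag{3}$$

Let $v$ be lean and let $0\le h\le v\circ\pi$. Average $h$ over all coordinatewise permutations that preserve every $\pi_i$. The orbits of this group are the fibers of $\pi$, so the average equals $\bar h\circ\pi$ for some $0\le\bar h\le v$. These permutations preserve $\Psi$, and $\Psi$ is convex. Therefore
$$\Psi(h)\ge\Psi(\bar h)\ge\Psi(v)=\Psi(v\circ\pi).$$
So $v\circ\pi$ is lean. By the uniform case, $(Tv)\circ\pi$ is lean. By (3), so is $Tv$. ■

**Proof of Proposition 10** Clearly $u\le p^-\le p$ and $u\le q$. Put
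$$\theta=\kappa-\gamma,\qquad w=\nu/\mu,\qquad a_j=T^{j+1}u-T^ju\ge0.$$
For $W\subset\mathcal D$, let $W^+$ consist of $W$ and all its neighbors.

We use the following fact twice. For nonnegative functions $F$ and $G$,
$$\mathbb E_\mu[1_WF]\le\mathbb E_\mu[1_{W^+}G]\ \text{ for all }W\quad\Longrightarrow\quad\mathbb E_\nu F\le e^\gamma\,\mathbb E_\nu G.\tag{4}$$
To see this, take $W=\{w>t\}$, note that $W^+\subset\{e^\gamma w>t\}$, and integrate over $t>0$.

*Step 1: trimming.* Let $h$ equal $p^-$ on $W$ and $u$ elsewhere. Then $Th=Tu$ outside $W^+$, and $Tu\le Th\le p$ everywhere by (1). Since $h$ is feasible in step 2 of the algorithm, $\Psi(h)\ge\Psi(u)$. This gives
$$e^\kappa\,\mathbb E_\mu[1_W(p^--u)]\le\mathbb E_\mu[Th-Tu]\le\mathbb E_\mu[1_{W^+}(p-Tu)].$$
By (4), $e^\theta\,\mathbb E_\nu[p^--u]\le\mathbb E_\nu[p-Tu]$. Substitute $p-Tu=(p-p^-)+(p^--u)-a_0$ and use $e^\theta-1\ge\theta$ to obtain
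$$\mathbb E_\nu a_0+\theta\,\mathbb E_\nu[p^--u]\le\mathbb E_\nu[p-p^-].\tag{5}$$

*Step 2: spreading.* The minimizer $u$ is lean. By Proposition 9, so is $v=T^{j+1}u$. Let $h$ equal $T^ju$ on $W^+$ and $v$ elsewhere. Then $h\le v$, so $Th\le Tv$. On $W$ we have $Tv-Th=a_{j+1}$. Since $v$ is lean,
$$\mathbb E_\mu[1_Wa_{j+1}]\le\mathbb E_\mu[Tv-Th]\le e^\kappa\,\mathbb E_\mu[v-h]=e^\kappa\,\mathbb E_\mu[1_{W^+}a_j].$$
By (4) and induction,
$$\mathbb E_\nu a_j\le e^{(\kappa+\gamma)j}\,\mathbb E_\nu a_0.\tag{6}$$

*Step 3: extending.* If $d(x,z)=i$, then $e^{-\epsilon i}u(z)\le T^iu(x)=u(x)+\sum_{j<i}a_j(x)$. Multiplying by $e^{-2\kappa i}$ and maximizing over $z$ gives
$$q\le u+\sum_{j\ge0}e^{-2\kappa(j+1)}a_j.$$
By (6),
$$\mathbb E_\nu[q-u]\le\mathbb E_\nu a_0\sum_{j\ge0}e^{-\theta(j+1)}\le\frac{\mathbb E_\nu a_0}\theta.$$
With (5), this yields $\mathbb E_\nu[(q-u)+(p^--u)]\le\mathbb E_\nu[p-p^-]/\theta$. Add $\mathbb E_\nu[p-p^-]$ to both sides. ■

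### 7.2 Privacy and accuracy of algorithm TE

**Proof of Theorem 6** Choose a product law $\mu'$ with rational probabilities such that $\mu$ is a $(\lambda/40)$-tilt of $\mu'$. Every $(\lambda/10)$-tilt of $\mu$ is then a $(\lambda/8)$-tilt of $\mu'$. Let $\mathcal A'$ be TE run with $\mu'$.

In step 2, choose the minimizer of least Euclidean norm. It is unique, and it is a semialgebraic function of $p_y\in\mathbb R^{\mathcal D}$, so it is measurable in $y$. The integral $Z(x)=\int q_y(x)\,dy$ is finite because $q_y(x)\le\sum_zp_y(z)$.

*Privacy.* For $x\sim x'$, the triangle inequality gives $q_y(x)\le e^{\epsilon+2\kappa}q_y(x')$. The same inequality holds for $Z$, in both directions. Since $\mathcal D$ is connected, $Z$ vanishes either everywhere or nowhere. In the first case $\mathcal A'$ is constant. In the second, the density $q_y/Z$ changes between neighbors by a factor of at most $e^{2\epsilon+4\kappa}=e^{2\epsilon+\lambda}$.

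*Accuracy.* Fix $x$, and let $U=\int u_y(x)\,dy$ and $M=\max(1,Z(x))$. Then $U\le\min(1,Z(x))$. Both output distributions dominate the measure with density $u_y(x)/M$. Hence
$$\mathrm{TV}\big(\mathcal A(x),\mathcal A'(x)\big)\le1-\frac UM\le M-U\le(1-U)+(Z(x)-U).\tag{7}$$
The right side is the integral over $y$ of $(p_y-u_y)+(q_y-u_y)$ at $x$. Average over $\nu$, apply Proposition 10 with $\kappa-\gamma=\lambda/8$, and conclude by (1). ■

### 7.3 Proofs for Section 4

**Proof of Corollary 11** We have
$$p_y(x)-p_y^-(x)\le\sum_{x'\sim x}\big(p_y(x)-e^\epsilon p_y(x')\big)_+.$$
If $\mathcal A$ is $(\epsilon,\delta)$-private at $x$, each term on the right has integral at most $\delta$. At any other $x$, the left side has integral at most 1. By (1), $\Delta_\epsilon\le\eta+N\delta$, and Theorem 6 applies. ■

**Proof of Corollary 12** Let $t$ attain the minimum defining $\Lambda=\Lambda_\eta(s)$, so that $\mathbb E(s-t)_+=\eta(\Lambda-t)$. If $t=\Lambda$, then $s\le\Lambda$ everywhere because $\mu$ has full support, and $\mathcal A$ is already private.

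Otherwise put $\lambda=2(\Lambda-t)\le2$. Then $\Delta_t\le\eta\lambda/2$. Theorem 6 at level $t$ gives privacy $2t+\lambda=2\Lambda$ and distance at most $(\lambda/2+4)\eta\le5\eta$. ■

**Proof of Corollary 13** In the first two cases, the density ratios give $\ell(x,y)\le s(x)$ with $s=\epsilon\,LS/(2L)$. Since $\Lambda_\eta(s)=\epsilon/2$, Corollary 12 applies.

In the third case, put $s=LS(x)/\sigma$. The log-likelihood ratio against a neighbor $x'$ is $tG_{x'}+t^2/2$, where $t=\|f(x)-f(x')\|/\sigma\le s$ and $G_{x'}$ is standard normal. Let $G^*$ be the maximum of 0 and all the $G_{x'}$. Then $\mathbb EG^*\le\sqrt{2\ln(N+1)}$.

Considering the cases $s\le1$ and $s>1$ shows that $1-e^{-\ell}\le\min(1,\ell)\le s(1+G^*)$. Therefore $\Delta_0\le\eta\epsilon/2$. Theorem 6 at level 0, with $\lambda=\epsilon$, gives distance at most $9\eta/2$. ■

**Proof of Proposition 14** Add independent Laplace noise of scale $40/\lambda$ to the histogram, and round each entry to the nearest positive integer. The result $H$ is $(\lambda/20)$-differentially private. Normalize it to a distribution $\widehat P$, and run the mechanism $\mathcal A'_H$ of Theorem 6 for the law $\widehat P^n$. Privacy follows by composition [12].

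Call $H$ *good* if each entry is within a factor $e^{\pm\lambda/80}$ of $nP(a)$. For large enough $C$, the Chernoff bound and the Laplace tail bound show that $H$ is good with probability at least $1-\beta$. In that case $|\ln(P(a)/\widehat P(a))|\le\lambda/40$ for all $a$.

Let $\nu_H$ be the conditional law of the dataset given $H$. It is proportional to $P^n(x)\,\mathbb P(H\mid x)$. For good $H$, it is therefore a tilt of $\widehat P^n$ with parameter $2\lambda/40+\lambda/20=\lambda/10$. By convexity of total variation and Theorem 6,
$$\operatorname{dist}_{P^n}(\mathcal A,\mathcal A')\le\mathbb E_H\operatorname{dist}_{\nu_H}(\mathcal A,\mathcal A'_H)\le\beta+\Big(1+\frac8\lambda\Big)\mathbb E_H\,\Delta_\epsilon(\mathcal A,\nu_H).$$
The defect is linear in the law, and $\mathbb E_H\nu_H=P^n$. ■

**Proof of Proposition 15** Replace $(\mathcal D,\mu)$ by $\mathbb R^k$ with Lebesgue measure, and let the neighbors of $z$ be the points $z+a$, $a\in S$. Take $p=g$ and $\kappa=\lambda/2$. As in Corollary 11, $\int(g-g^-)\le|S|\delta$.

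The set $\{0\le u\le g^-\}$ is convex and weakly compact in $L^1$, and $\Psi$ is convex and norm-continuous on it. So a minimizer $u$ exists. Define $q$ as in step 3, with a supremum over the countably many points at finite distance.

The uniform case of Proposition 9 uses only invariance under translations, so it holds here. The three steps of Proposition 10, with $W=\mathbb R^k$ and $\gamma=0$, then give
$$\int(g-u)+\int(q-u)\le\Big(1+\frac2\lambda\Big)|S|\delta.$$
By construction, $q(z)\le e^{\epsilon+\lambda}q(z+a)$. The set where $q$ is infinite is null and invariant under translation by $S$, and we set $q=0$ there.

If $\int q>0$, take $g'=q/\int q$ and use (7). Otherwise the claimed bound is at least 1, and a sufficiently wide Laplace density will do. ■

### 7.4 Proofs of the lower bounds

**Proof of Theorem 16** *One block.* Let $r\ge1/\epsilon$ be a large integer, $R=\lfloor e^{2\epsilon r}\rfloor$ and $c=e^{-\epsilon}/4$. A block $v$ is an array of bits with $R$ rows and $r$ columns. Write $|v|$ for its number of ones and $v_i$ for the number of ones in row $i$. Let $z_i$ be the block whose ones are exactly row $i$, so that $d(v,z_i)=|v|+r-2v_i$.

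By convexity, $e^{2\epsilon v_i}\le1+(v_i/r)e^{2\epsilon r}$. Hence, for $|v|\ge r-1$,
$$\sum_ie^{-\epsilon d(v,z_i)}\le e^{-\epsilon(|v|-r)}\Big(1+\frac{|v|}r\Big)\le2e^\epsilon.$$
The last step holds because the middle expression is nonincreasing in $|v|$.

On a block with $|v|\ge r-1$, output $i$ with probability $c\,e^{-\epsilon d(v,z_i)}$, and output $\bot$ with the remaining probability, which is at least $1/2$. On lighter blocks, output $\bot$.

Consider two neighboring blocks of weight at least $r-1$. The probability of each $i$ changes by a factor of at most $e^\epsilon$. If $a,a'\le1/2$ are their probabilities of not returning $\bot$, then
$$1-a\le1-e^{-\epsilon}a'\le(2-e^{-\epsilon})(1-a')\le e^\epsilon(1-a').$$
So the block mechanism is $\epsilon$-private at every block of weight at least $r$.

*Many blocks.* Let each bit be 0 with probability $\rho$, independently. A block equals a given $z_i$ with probability $\tau=\rho^{Rr-r}(1-\rho)^r$. The dataset consists of $b=\lceil r/(cR\tau)\rceil\le2r/(cR\tau)$ blocks, and $\mathcal A$ treats them independently.

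Let $E$ be the event that, for some block and some $i$, the block equals $z_i$ and its output is $i$. Under $\mathcal A$,
$$\mathbb P(E)=1-(1-cR\tau)^b\ge1-e^{-r}.$$

Now let $\mathcal A'$ be $\epsilon'$-differentially private. Fix a block and the values of all the other blocks. Each $z_i$ is at distance $r$ from the zero block. By group privacy, the probabilities of returning $i$ for this block when it equals $z_i$ have sum at most $e^{\epsilon'r}$. Thus, under $\mathcal A'$,
$$\mathbb P(E)\le b\tau e^{\epsilon'r}\le\frac{2r\,e^{\epsilon'r}}{cR}.$$
This tends to 0 as $r$ grows, uniformly in $\rho$. Fix $r$ so that the two probabilities of $E$ differ by at least $1-\eta$.

Finally, $\mathcal A$ is $\epsilon$-private at every dataset whose blocks all have weight at least $r$. The other datasets have probability at most $b\,2^{Rr}\rho^{Rr-r+1}$. With $r$ fixed this is $O(\rho)$, so it is at most $\eta$ for small $\rho$. ■

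**Proof of Proposition 17** For the first two items, let $\mathcal A'$ be $\lambda$-differentially private, and let $\mathrm{err}(x)$ be the probability that it does not output the majority of $x$. If $x$ and $x'$ have different majorities, group privacy gives
$$\mathrm{err}(x)+\mathrm{err}(x')\ge e^{-\lambda d(x,x')}.\tag{8}$$
Under any law, the defect $\Delta_0$ is the probability of the two middle levels of the cube.

1\. Under the uniform law, $\Delta_0=\Theta(n^{-1/2})$. The inclusion graph between the levels $(n-1)/2-j$ and $(n+1)/2+j$ is regular. So it has a perfect matching, whose pairs are at distance $2j+1$. For $0\le j<1/\lambda\le\sqrt n$, each of these levels has probability $\Omega(n^{-1/2})$, and the right side of (8) is at least $e^{-3}$. Sum over $j$.

2\. Let $\nu_\pm(x)$ be proportional to $e^{\pm\gamma|x|}$, and put $t=\tanh(\gamma/2)$. Concavity of $\tanh$ gives $\ln\cosh(\gamma/2)\ge\gamma t/4$. Hence
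$$\Delta_0(\mathcal A,\nu_\pm)\le e^{\gamma/2}\cosh(\gamma/2)^{-n}\le e^{\gamma/2-\gamma tn/4}.$$
Under the coordinatewise monotone coupling of $\nu_+$ and $\nu_-$, with probability $1-o(1)$, the majorities differ and the distance is $tn+o(n)$. By (8), the two average errors have sum at least $e^{-\lambda tn-o(n)}$. For $\gamma>4\lambda$, this is exponentially larger than the defects.

3\. Let $\mathcal A$ reveal each bit, with its position, independently with probability $\delta$. With probability $1-o(1)$ it lists at least $n\delta/2$ bits, all of them correct.

Consider an $\epsilon'$-differentially private mechanism on a uniform input. Given its output and any set of other bits, a bit takes a prescribed value with probability at most $\omega=e^{\epsilon'}/(1+e^{\epsilon'})$. So the same event has probability at most $\omega^{n\delta/2}=o(1)$.

4\. This is a standard packing argument. Let $s$ be an odd prime, $r=s-1$ and $n=rs$. The graphs in $\mathbb F_s^*\times\mathbb F_s$ of the polynomials of degree less than $r/2$ give $s^{r/2}$ codewords. They have weight $r$ and pairwise distance at least $r+2$. Take the uniform law on them.

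If $x$ is within distance $r/2$ of a codeword $z$, let $\mathcal A$ output $z$ when $d(x,z)$ plus Laplace noise of scale $1/\epsilon$ is at most $r/4$. In all other cases it outputs $\bot$. This mechanism is $(\epsilon,\delta)$-differentially private with $\delta=e^{-\epsilon r/4}/2$, and on a codeword it returns that codeword with probability $1-\delta$.

By comparison with the zero dataset, an $\epsilon'$-differentially private mechanism returns a random codeword correctly with probability at most $e^{\epsilon'r}s^{-r/2}=o(1)$. ■
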